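# Universality and hardness of learning symmetric causal independence models

Claude

*Autonomous unpublished manuscript*

**Abstract** In a symmetric causal independence model, the effect is a Boolean function of the number of present causes that succeed. We fix this function and study maximum likelihood estimation in the worst case over data sets. For every function other than the constants, OR, parity and their negations, the set of estimates can be homeomorphic to any non-empty compact semialgebraic set. Locating an estimate to within a small constant is then hard for the existential theory of the reals (∃ℝ). We obtain a dichotomy for reproducing a partial probability table whose entries come from a suitable fixed finite set: the problem is polynomial for the six exceptional functions and ∃ℝ-hard for all others. We also construct a noisy threshold model with $2m+3$ causes, observed on $2m+3$ cause patterns, whose parameters are identifiable but need more than $2^{2^m}$ samples to be distinguished from a distant alternative. On exact data from this model, the error of the EM algorithm decays no faster than $t^{-1/2^m}$ from almost every starting point.

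**Keywords** Bayesian networks · Causal independence · EM algorithm · Existential theory of the reals

## 1 Introduction

A node with $n$ binary parents in a Bayesian network has $2^n$ conditional probabilities. Causal independence models replace them by $n$ parameters and an interaction function (Pearl 1988; Heckerman and Breese 1994). The best-known example is the noisy OR model. Other symmetric Boolean functions, such as thresholds, give more flexibility with the same number of parameters.

Jurgelenaite and Heskes (2008) developed an EM algorithm for all symmetric interaction functions, with iterations that take quadratic time per sample. They proved that the noisy OR log-likelihood is concave after a change of variables. For the function "exactly one", they gave a data set on which EM can miss the global maximum. Their experiments use threshold functions, and "at least two" performs best among these on their medical data. This leaves open whether the guarantee for the noisy OR model can be extended, by a better analysis or by a different algorithm.

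Some hardness is to be expected. For "exactly one", NP-hardness follows from one-in-three satisfiability (Schaefer 1978), and Pitt and Valiant (1988) proved NP-hardness for fitting deterministic threshold functions. Such arguments concern parameters equal to 0 or 1. Continuous problems can be hard for the class ∃ℝ, which contains NP, and can have arbitrarily complicated solution sets (Mnëv 1988). Hardness for ∃ℝ is known for training neural networks with many units (Abrahamsen et al. 2021; Bertschinger et al. 2023), and related results hold for the identifiability of hidden Markov models (Zubia and Jansen 2026). The closest general theorem is due to Miltzow and Schmiermann (2021), who show that addition together with any well-behaved curved equation is ∃ℝ-complete. Their theorem takes addition as given and does not preserve solution sets. In our setting, addition itself has to be constructed from a single gate.

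We prove three results. The first two concern an interaction function that is a fixed function of the number of successes.

1. Apart from six exceptions, every such function can encode any bounded system of polynomial equations and weak inequalities in its maximum likelihood estimates (Theorem 1).
2. Exact fitting of tables over a suitable fixed finite set of probabilities is polynomial for the exceptions and ∃ℝ-hard otherwise (Theorem 2). Approximate estimation is also hard outside the exceptions (Theorem 3). Likelihood maximization is NP-hard for every non-constant function other than OR and its negation.
3. For "at least two", an explicit set of cause patterns forces doubly exponential sample size and doubly exponential EM running time (Theorems 4 and 5). Singular Fisher information is known to slow EM down to a polynomial rate (Dwivedi et al. 2020). Here the exponent of that rate is exponentially small in the number of parameters.

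Section 2 fixes the notation. Section 3 analyses the set of maximum likelihood estimates, Section 4 treats computational complexity, and Section 5 presents the explicit example. Section 6 discusses the limits of the results. The Appendix treats likelihood maximization for parity.

## 2 Symmetric causal independence models and partial tables

### 2.1 The model

A *pattern* is the set $S\subseteq\{1,\dots,n\}$ of causes that are present. Each $i\in S$ makes its hidden variable $H_i$ true independently with probability $\theta_i\in[0,1]$. Absent causes contribute nothing, and there is no leak. The interaction function is a sequence $\gamma=(\gamma_0,\gamma_1,\dots)$ of Boolean constants: the effect equals $\gamma_l$ when exactly $l$ hidden variables are true. The probability of a true effect is

$$P_\theta(S)=\sum_{l=0}^{|S|}\gamma_l\,\mathrm B\big(l;(\theta_i)_{i\in S}\big),$$

where $\mathrm B$ is the Poisson binomial distribution. The threshold function $\tau_k$ has $\gamma_l=1$ exactly when $l\ge k$.

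For a data set of $N$ patterns and effects, the conditional log-likelihood is $CLL(\theta)=\sum_j\ln\Pr(e^j\mid S^j,\theta)$. Its maximizers over $[0,1]^n$ are the *maximum likelihood (ML) estimates*.

### 2.2 Tables

A *table* $T$ is a finite list of entries $(S,r)$ with rational $r\in[0,1]$. We write

$$Z(T)=\{\theta\in[0,1]^n: P_\theta(S)=r\text{ for all }(S,r)\in T\}.$$

Let $M$ be a common denominator of the probabilities. The data set $\mathbf D(T)$ contains, for each entry, $Mr$ positive and $M(1-r)$ negative samples with pattern $S$. Then

$$CLL(\theta)=\ln L_T-M\sum_{(S,r)\in T}\mathrm{KL}\big(r\,\|\,P_\theta(S)\big),\qquad L_T=\prod_{(S,r)\in T}r^{Mr}(1-r)^{M(1-r)}.\tag{1}$$

Here $\mathrm{KL}$ is the divergence between Bernoulli distributions, which satisfies

$$2(p-q)^2\le \mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{2}$$

By (1), the likelihood reaches $L_T$ if and only if $Z(T)\ne\emptyset$. In that case $Z(T)$ is the set of ML estimates.

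### 2.3 Multiplicative interaction functions

We call $\gamma$ *multiplicative* if it is $0000\ldots$, $0111\ldots$ (OR), $0101\ldots$ (parity), or the negation of one of these. A *window at position $s$* is the word $\gamma_s\gamma_{s+1}\gamma_{s+2}\gamma_{s+3}$. It is *curved* if it is one of $0011$, $0010$, $0100$, $0110$ or their negations.

**Lemma 1** *Every non-multiplicative sequence has a curved window.*

*Proof* Suppose that no window is curved. Up to negation, each window is then $0000$, $0001$, $0101$ or $0111$. The window after $0001$ would be curved, so neither $0001$ nor $1110$ occurs. Up to negation, the only possible successions are $0000\to0000$, $0111\to1111$ and $0101\to1010$. These generate the six multiplicative sequences. □

### 2.4 The existential theory of the reals

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE.

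An *arithmetic system* has variables in $[-1,1]$ and constraints of the forms

$$x=1,\qquad x\ge0,\qquad x+y=z,\qquad xy=z.$$

Its size is the number of variables and constraints. Deciding whether it has a solution is ∃ℝ-complete (Abrahamsen and Miltzow 2019, Lemmas A–D, with $\delta=\frac12$).

Any polynomial equation or weak inequality with rational coefficients on $[-1,1]^d$ can be written as an arithmetic system with uniquely determined auxiliary variables. To do so, clear denominators, divide by a power of two so that the absolute values of the coefficients sum to at most 1, and evaluate the polynomial term by term.

We also use the following special case of Jeronimo et al. (2013, Theorem 1).

**Proposition 1** *Let $n\ge2$. Let $E$ be an integer polynomial in $n$ variables, of degree at most an even number $d$, which is positive on a compact box defined by $2n$ integer linear inequalities. If all coefficients have absolute value at most $H$, where $H\ge6n$, then $E\ge(16Hd^n)^{-n(2d)^n}$ on the box.*

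## 3 Analysis of the set of maximum likelihood estimates

We first reduce every curved window to one of three polynomials. We then show that the level sets of each polynomial define addition and multiplication exactly.

### 3.1 Reduction to three causes

The windows $0011$, $0010$ and $1001$ give the effect probabilities

$$\begin{aligned}F_1(x,y,z)&=xy+yz+zx-2xyz,\\ F_2(x,y,z)&=xy+yz+zx-3xyz,\\ F_3(x,y,z)&=xyz+(1-x)(1-y)(1-z).\end{aligned}$$

The window $0100$ gives $F_2(1-x,1-y,1-z)$, and negating a window replaces $F$ by $1-F$. Thus each curved window has an associated $F\in\{F_1,F_2,F_3\}$.

An *$F$-system* has variables in $[0,1]$ and constraints $x=r$ and $F(x,y,z)=r$, where $x,y,z$ are distinct variables and $r\in[0,1]$ is rational.

**Lemma 2** *Let $\gamma$ have a curved window at position $s$, associated with $F$. Every $F$-system with solution set $W$ translates into a table $T$ with $Z(T)=W\times\{1\}^{s+2}$, up to replacing every variable $x$ of $W$ by $1-x$. The table has one entry per constraint and at most $s+2$ further entries. Its patterns have at most $s+3$ causes.*

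*Proof* Let $k$ be the least index with $\gamma_k\ne\gamma_0$. The first three letters of a curved window are not all equal, so $k\le s+2$. On a pattern of $k$ causes, the probability that the effect differs from $\gamma_0$ is the product of their parameters.

Introduce $s+2$ new causes, cover them by $k$-element patterns, and require this product to be 1 on each. All the new parameters are then 1. A pattern consisting of $k-1$ new causes and one variable expresses $x=r$. A pattern consisting of $s$ new causes and three variables has the effect probability of the window, and so expresses $F(x,y,z)=r$. □

### 3.2 Realizable functions

Fix $F$. A relation is *definable* if it is the bijective image of the solution set of an $F$-system under a coordinate projection. Conjunctions of definable relations are definable. A variable may be projected away whenever the retained variables determine it.

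Fixing the third argument of $F$ gives

$$\begin{gathered}F_1(x,y,0)=F_2(x,y,0)=F_3(x,y,1)=xy,\\ 2F_1(x,y,\tfrac12)=3F_2(x,y,\tfrac13)=x+y,\\ F_3(x,y,1-w)=(x-w)(y-w)+w-w^2.\end{gathered}\tag{3}$$

Let $c\in(0,1)$ be rational. With an auxiliary variable $y$, the equation $xy=c$ defines $x\ge c$. Depending on $F$, either $x+y=c$ or $(1-x)(1-y)=1-c$ defines $x\le c$. We may therefore confine any variable to a closed rational subinterval of $(0,1)$.

**Lemma 3** *Let $a,b\in(0,1)$ and $\lambda\ne0$ be rational. The relation $y=b+\lambda(x-a)$ is definable over every sufficiently small closed rational interval around $x=a$.*

*Proof* Call this relation the *link* $(a,b,\lambda)$. Links compose, and their slopes multiply. The equations $xt=a/2$ and $yt=b/2$ give the link $(a,b,b/a)$.

For $a\ne b$ we also have $(a,b,-1)$. For $F_1$ and $F_2$, use $x+y=a+b$. For $F_3$, put $w=(a+b)/2$ and use

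$$(x-w)(t-w)=(a-w)^2,\qquad (y-w)(t-w)=-(a-w)^2.$$

In both constructions, $t$ is unique and lies in $(0,1)$ when $x$ is close to $a$.

For $\lambda>0$, choose rationals $a'\ne a$ and $b'\ne b$ in $(0,1)$ with $b'/a'=\lambda$. Compose $(a,a',-1)$, $(a',b',\lambda)$ and $(b',b,-1)$. For $\lambda<0$, compose $(a,c,-\lambda)$ and $(c,b,-1)$ for some $c\ne b$. □

Let $\varphi$ be analytic near $a\in\mathbb Q^d$, with $\varphi(a)$ rational. We call $\varphi$ *realizable at $a$* if

$$\Big\{\big(\tfrac12+\xi_1,\dots,\tfrac12+\xi_d,\ \tfrac12+\varphi(a+\xi)-\varphi(a)\big):\xi\in[-\delta,\delta]^d\Big\}$$

is definable for all sufficiently small rational $\delta>0$. Rational constants are realizable. By Lemma 3, so are coordinate projections and univariate affine maps with rational coefficients.

**Lemma 4** *Realizable functions have the following properties.*

(a) *They are closed under composition at matching points.*

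(b) *If $\varphi$ is realizable at $a$, it is realizable at every sufficiently close rational point $a'$ with $\varphi(a')$ rational.*

(c) *If $\Phi:\mathbb R^d\to\mathbb R^d$ has realizable components and an invertible Jacobian at $a$, then the components of its local inverse are realizable at $\Phi(a)$.*

(d) *Every Möbius map $x\mapsto(Ax+B)/(Cx+D)$ with rational coefficients is realizable at every rational point other than its pole.*

*Proof* (a) Shrink the input box until the inner values lie in the box of the outer function. The inputs determine all intermediate variables. Repeated arguments are supplied by projections.

(b) Attach links of slope 1 to the inputs and the output.

(c) Confine the inputs of $\Phi$ to a box on which it is injective. Confine the outputs to a box contained in the image. The outputs then determine the inputs, and hence all other variables.

(d) The equation $xy=\frac14$ realizes $x\mapsto1/(4x)$ at $\frac12$. A non-affine Möbius map has the form $\alpha+\beta/(x-p)$. Near $a\ne p$, it is the composition of $x\mapsto(x-p)/(2(a-p))$, this inversion, and an affine map. □

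### 3.3 Addition and multiplication

As in von Staudt's classical constructions, we obtain multiplication from a projective map with two prescribed fixed points. The main step is to realize a Möbius map that is itself variable.

**Proposition 2** *For each $F\in\{F_1,F_2,F_3\}$, addition and multiplication are realizable at $(0,0)$.*

*Proof* *A one-parameter family.* Put $a=\frac14$. The three partial derivatives of $F$ at $(a,a,a)$ are equal. Their value is $\frac38$, $\frac5{16}$ or $-\frac12$, and so is non-zero. Since $F$ is affine in $y$, the equation $F(x,y,z)=F(a,a,a)$ has a unique solution $y=\zeta_z(x)$ for $(x,z)$ near $(a,a)$. By Lemma 3, this function of $(x,z)$ is realizable. Both its partial derivatives at $(a,a)$ equal $-1$. Since $F$ is also affine in $x$, each $\zeta_z$ is a Möbius map. Hence

$$g(t,x)=\zeta_a^{-1}\big(\zeta_{a+t}(a+x)\big)-a$$

is realizable at $(0,0)$, is a Möbius map in $x$, and satisfies $g(0,x)=x$ and $\partial_tg(0,0)=1$. The derivative of a smooth family of Möbius maps at the identity is a polynomial of degree at most two. Therefore

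$$X(x):=\partial_tg(0,x)=1+\beta_1x+\beta_2x^2.$$

*A three-parameter family.* For $c\in\{-1,0,1\}$ and rational $\lambda>0$, put

$$h_c(x)=\frac{\lambda x}{1+cx},\qquad g_c(t,x)=h_c^{-1}\big(g(t,h_c(x))\big).$$

Each $g_c$ is realizable at $(0,0)$, and

$$X_c(x):=\partial_tg_c(0,x)=\frac{X(h_c(x))}{h_c'(x)}=\frac{(1+cx)^2+\beta_1\lambda x(1+cx)+\beta_2\lambda^2x^2}{\lambda}.$$

The three polynomials $(1+cx)^2$ form a basis of the polynomials of degree at most two. Fix $\lambda$ so small that $X_{-1},X_0,X_1$ also form a basis. For $\mathbf t=(t_{-1},t_0,t_1)$, define

$$\Gamma(\mathbf t,x)=g_{-1}\big(t_{-1},g_0(t_0,g_1(t_1,x))\big).$$

This is a Möbius map in $x$, and $\Gamma(\mathbf 0,x)=x$. By Lemma 4(a, b), there are distinct small rationals $p_1,p_2,p_3$ such that $\Gamma$ is realizable at each $(\mathbf 0,p_i)$.

The map $\Phi(\mathbf t)=(\Gamma(\mathbf t,p_i))_{i=1}^3$ has Jacobian $(X_c(p_i))_{i,c}$ at $\mathbf 0$. This matrix is invertible, because a non-zero polynomial of degree at most two cannot have three roots. By Lemma 4(a, c), the function

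$$\psi(x,y)=\Gamma\big(\Phi^{-1}(p_1,p_2,x),\,y\big)$$

is realizable at $(p_3,p_3)$.

*The field operations.* The Möbius map $\psi(x,\cdot)$ fixes $p_1$ and $p_2$ and sends $p_3$ to $x$. Let $K$ be the rational Möbius map that sends $p_1,p_2,p_3$ to $0,\infty,1$. A Möbius map fixing $0$ and $\infty$ is multiplication by a constant, so

$$K(\psi(x,y))=K(x)K(y).$$

Thus multiplication is realizable at $(1,1)$. The identity

$$x+y=2\left(y\cdot\frac{1+x\cdot y^{-1}}2\right)$$

realizes addition at $(1,1)$. Realizability concerns only increments, so addition is realizable at every rational point. Finally, $xy=(1+x)(1+y)-1-x-y$ realizes multiplication at $(0,0)$. □

### 3.4 Universality

**Theorem 1** *There are a rational $\delta\in(0,\frac14]$ and a finite set $R$ of rational probabilities with the following property. Let $\gamma$ have a curved window at position $s$, and let $V\subseteq[-1,1]^d$ be the solution set of an arithmetic system of size $\ell$. One can construct in polynomial time a table $T$ such that*

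$$\theta\mapsto\big((\theta_i-\tfrac12)/\delta\big)_{i=1}^d$$

*is a homeomorphism from $Z(T)$ onto $V$. The table has $s+O(\ell)$ causes and at most $s+O(\ell)$ entries. Its probabilities lie in $R$, and its patterns have at most $s+3$ causes.*

*Proof* By Proposition 2, we can choose $\delta$ so that copying, negation, addition and multiplication are realized on inputs in $[-\delta,\delta]$, for all three polynomials $F$.

Represent a variable $x$ by $\frac12+\xi_x$, where $\xi_x=\delta x$. The conditions $|x|\le1$, $x\ge0$ and $x=1$ are interval constraints. The equation $x+y=z$ becomes $\xi_x+\xi_y=\xi_z$. The equation $xy=z$ becomes $\xi_x\xi_y=\eta$ and $\delta\xi_z=\eta$, with a new variable $\eta$. Copies handle repeated variables. If Lemma 2 reflects the variables, we designate negated copies as the first $d$ coordinates.

Each constraint is thus replaced by a copy of one of finitely many fixed $F$-systems. Lemma 2 gives a table of the stated size, with probabilities in a fixed finite set. All auxiliary variables are uniquely determined. The displayed map is therefore a continuous bijection between compact sets, and hence a homeomorphism. □

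**Corollary 1** *Let $\gamma$ be non-multiplicative. Every non-empty compact semialgebraic set is homeomorphic to the set of ML estimates of some data set. For every real algebraic number $\alpha$, some data set has a unique ML estimate $\theta$, and this estimate satisfies $\mathbb Q(\theta_1)=\mathbb Q(\alpha)$.*

*Proof* A compact semialgebraic set has a finite triangulation. A finite simplicial complex is defined by $x_i\ge0$, $\sum_ix_i=1$ and $\prod_{i\in I}x_i=0$ for each non-face $I$. For the second claim, scale $\alpha$ into $[-1,1]$ by a rational factor, and define it by its minimal polynomial and an isolating interval. In both cases, apply Lemma 1, Theorem 1 and (1). □

## 4 Computational complexity of parameter learning

For a fixed sequence $\gamma$ and a fixed finite set $R'$ of rational probabilities, we consider two problems.

- $\mathrm{Fit}(\gamma,R')$: given a table with probabilities in $R'$, is $Z(T)\neq\emptyset$?
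- $\mathrm{ML}(\gamma)$: given a data set and a rational $L$, is $\max_\theta\exp CLL(\theta)\ge L$?

If $\gamma_l$ is computable in time polynomial in $l$, both problems belong to ∃ℝ. Indeed, the Poisson binomial recursion evaluates $P_\theta(S)$ with polynomially many arithmetic operations.

### 4.1 Noisy OR and noisy parity models

**Proposition 3** *If $\gamma$ is multiplicative, then $\mathrm{Fit}(\gamma,R')$ is solvable in polynomial time for every finite $R'$.*

*Proof* Constant sequences are trivial, and negation replaces $r$ by $1-r$. For OR, put $x_i=1-\theta_i$ and $\rho=1-r$. For parity, put $x_i=1-2\theta_i$ and $\rho=1-2r$. In both cases an entry reads $\prod_{i\in S}x_i=\rho$.

Variables that occur in an equation with $\rho\ne0$ must be non-zero. We set all other variables to zero, and reject if an equation with $\rho=0$ contains none of them. In the remaining equations, the signs form a linear system over $\mathrm{GF}(2)$, which is needed only for parity. With $q_i=-\ln|x_i|$, the magnitudes form a system

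$$Aq=b,\qquad q\ge0.$$

Here $A$ is a 0–1 matrix, and each $b_j$ is a bounded integer combination of the logarithms of fixed primes $\pi_1,\dots,\pi_e$.

By Farkas' lemma, this system is feasible if and only if $y^Tb\ge0$ for each generator $y$ of the cone $\{y:A^Ty\ge0\}$. The generators can be chosen integral and of polynomial bit length. Hence $y^Tb=\sum_l\beta_l\ln\pi_l$ with integers $\beta_l$ of polynomial bit length. By unique factorization, this sum vanishes only if all $\beta_l$ vanish. Otherwise its absolute value is at least $(2+\max_l|\beta_l|)^{-C}$, where $C$ depends only on the primes (Baker and Wüstholz 1993).

Replacing each $\ln\pi_l$ by a rational approximation with polynomially many bits therefore preserves the sign of every $y^Tb$. It remains to solve a rational linear program. □

### 4.2 General case

**Theorem 2** *Let $R'$ be a finite set of rational probabilities that contains $R$. If $\gamma$ is multiplicative, $\mathrm{Fit}(\gamma,R')$ is in P. Otherwise, $\mathrm{Fit}(\gamma,R')$ and $\mathrm{ML}(\gamma)$ are ∃ℝ-hard, even for patterns of bounded size, and are ∃ℝ-complete if $\gamma_l$ is computable in time polynomial in $l$.*

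*Proof* The first claim is Proposition 3. Lemma 1 and Theorem 1 reduce the solvability of arithmetic systems to $\mathrm{Fit}(\gamma,R')$. Equation (1) reduces this problem to $\mathrm{ML}(\gamma)$, with $L=L_T$ and constant $M$. □

For $\tau_2$, patterns of at most three causes suffice. The reduction also applies to noisy majority, whose threshold $k=\lceil n/2\rceil$ depends on $n$. The window at $s=k-2$ is $0011$, so $n=O(\ell)$ causes are enough.

For parity, exact fitting is easy, but the Appendix shows that $\mathrm{ML}(\gamma)$ is NP-hard. Thus $\mathrm{ML}(\gamma)$ is NP-hard for every non-constant sequence other than OR and its negation.

The hardness in Theorem 2 persists for approximate estimation. The distinction between approximating a solution and approximating its value follows Etessami and Yannakakis (2010).

**Theorem 3** *For every non-multiplicative $\gamma$, there is $\eta>0$ such that:*

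(a) *it is ∃ℝ-hard to find a vector within distance $\eta$, in the maximum norm, of some ML estimate;*

(b) *it is NP-hard to find $\theta$ with $CLL(\theta)\ge\max CLL-\eta N$, even for data sets $\mathbf D(T)$ with $Z(T)\ne\emptyset$.*

*Proof* (a) Take an arithmetic system $\Sigma$ of size $\ell$. Add a selector variable $\sigma$ with $\sigma^2=\sigma$. Replace each equation $p=0$ by $\sigma p=0$ and each inequality $x\ge0$ by $\sigma x\ge0$. Rewrite the result as an arithmetic system $\Sigma'$ of size $O(\ell)$. It always has a solution with $\sigma=0$, and has one with $\sigma=1$ exactly when $\Sigma$ is solvable. Let $T'$ be its table, and put

$$E(\theta)=\sum_{(S,r)\in T'}(P_\theta(S)-r)^2.$$

If $\Sigma$ is unsolvable, $E$ is positive on the part of the unit cube where $\theta_\sigma\ge\frac12+\frac\delta2$. After clearing denominators, Proposition 1 gives a computable $m=O(\ell)$ such that $E\ge2^{-2^m}$ on this box.

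Extend $\Sigma'$ by

$$w_0=\tfrac12,\qquad w_{j+1}=w_j^2\quad(0\le j<m),\qquad v=(1-\sigma)w_m.$$

The construction of Theorem 1 proceeds constraint by constraint, so the new table contains $T'$. Obtain $T$ by adding the entry from Lemma 2 that expresses $\theta_v=\frac12$, that is, $v=0$.

If $\Sigma$ is solvable, then $Z(T)\ne\emptyset$, and every ML estimate has $\theta_\sigma=\frac12+\delta$.

Suppose that $\Sigma$ is unsolvable. A solution with $\sigma=0$ satisfies all entries except the last, which it misses by $\delta2^{-2^m}$. By (2), its sum of divergences in (1) is at most $2^{-2^{m+1}}$. An ML estimate does at least as well, so (2) gives $E<2^{-2^m}$ there. Every ML estimate therefore has $\theta_\sigma<\frac12+\frac\delta2$. Any $\eta<\delta/4$ separates the two cases.

(b) There is $\varepsilon>0$ for which it is NP-hard, given a satisfiable 3-CNF formula, to find an assignment that violates less than an $\varepsilon$ fraction of its clauses (Arora et al. 1998). Represent each clause by an equation $(1\pm x)(1\pm y)(1\pm z)=0$ on $[-1,1]^3$, where a factor vanishes when its literal is true. Apply Theorem 1 to each clause separately, and identify only the causes that represent the same Boolean variable. The union $T$ of these tables has $Z(T)\neq\emptyset$, and $N$ is at most a constant times the number of clauses.

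Round a parameter vector by comparing its variable coordinates with $\frac12$. For one clause, consider the parameter vectors whose three variable coordinates all lie weakly on the violating side of $\frac12$. They form a compact set on which the table of the clause is never fitted. Its sum of divergences is therefore at least some $\beta>0$ there. There are finitely many clause types, so $\beta$ depends only on $\gamma$. By (1), each violated clause costs at least $\beta$ in log-likelihood. The claim follows for sufficiently small $\eta$. □

## 5 Convergence for a noisy threshold model

For $\tau_2$, two table entries already act as a squaring operation near $\frac12$. Repeated squaring is the standard source of doubly exponential bounds in real algebraic geometry (see Jeronimo et al. 2013). Here it gives a small explicit example on which the EM iteration can be analysed.

### 5.1 The example

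**Example 1** Let $m\ge1$. The model has interaction function $\tau_2$ and $n=2m+3$ causes, which we name after their parameters $x_0,\dots,x_m,y_0,\dots,y_{m-1},a,b$. The table $T_m$ has $n$ entries:

| Pattern | Probability |
|---|---|
| $\{x_i,y_i\}$, $0\le i<m$ | $1/4$ |
| $\{x_i,y_i,x_{i+1}\}$, $0\le i<m$ | $1/2$ |
| $\{x_m,a\}$, $\{x_m,b\}$, $\{a,b\}$ | $1/4$ |

These are the probabilities under $\theta^*=(\frac12,\dots,\frac12)$. The data set $\mathbf D(T_m)$ has four samples per pattern.

Put $u_i=2x_i-1$. The first two rows of the table are equivalent to

$$y_i=\frac1{4x_i},\qquad x_{i+1}=\frac1{4(x_i+y_i)-2},$$

and these equations give

$$u_{i+1}=-\frac{u_i^2}{1+u_i+u_i^2}.\tag{4}$$

The last row forces $x_m=a=b=\frac12$. By (4), all $u_i$ then vanish. Thus $\theta^*$ is identifiable from these patterns and is the unique ML estimate.

For $|\Delta|\le\frac34$, let $\bar\theta(\Delta)$ satisfy the first two rows, with $x_0-y_0=\Delta$ and $a=b=\frac12$. Write $G(\theta)=CLL(\theta^*)-CLL(\theta)$.

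**Lemma 5** *The point $\bar\theta(\Delta)$ lies in $[0,1]^n$ and satisfies*

$$\|\bar\theta(\Delta)-\theta^*\|_\infty\le|\Delta|,\qquad |u_m|\le\tfrac34\big(\tfrac43|u_1|\big)^{2^{m-1}},\qquad \sqrt{G(\bar\theta(\Delta))}\le(2|\Delta|)^{2^m}.$$

*Proof* We have $x_0,y_0=(\sqrt{1+\Delta^2}\pm\Delta)/2\in[\frac14,1]$. It follows that $u_1\in[-\frac13,0]$ and $|u_1|\le2\sqrt{1+\Delta^2}-2\le\Delta^2$. By (4), $|u_{i+1}|\le\frac43u_i^2$, which proves the second inequality. It also gives $u_i\in[u_1,0]$ and $|y_i-\frac12|\le\frac34|u_i|$ for $i\ge1$. This proves the first inequality and membership in the cube.

Only the entries $\{x_m,a\}$ and $\{x_m,b\}$ are missed. Their probability is $(1+u_m)/4\in[\frac16,\frac14]$, so (2) gives $G\le4u_m^2$. Hence $\sqrt G\le\frac32(\frac43\Delta^2)^{2^{m-1}}\le(2|\Delta|)^{2^m}$. □

### 5.2 Number of samples

The vector $\theta'=\bar\theta(\frac34)$ has $x_0=1$, whereas $\theta^*$ has $x_0=\frac12$. It is itself identifiable up to exchanging $x_0$ and $y_0$. Indeed, the last three patterns determine $x_m,a,b$, each $x_{i+1}$ determines the unordered pair $\{x_i,y_i\}$, and (4) forces $x_i\le y_i$ for $i\ge1$.

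**Theorem 4** *Suppose that effects are observed only on the patterns of Example 1, which may be chosen adaptively. Any test that distinguishes $\theta^*$ from $\theta'$ with both error probabilities at most $\frac14$ needs more than $(9/4)^{2^m}$ samples.*

*Proof* At $\theta'$ we have $u_1=-\frac13$. By (2) and Lemma 5, every pattern satisfies

$$\mathrm{KL}\big(P_{\theta'}(S)\,\|\,P_{\theta^*}(S)\big)\le\frac{u_m^2}3\le\frac3{16}\left(\frac49\right)^{2^m}.$$

The laws of the observations must have total variation distance at least $\frac12$. By Pinsker's inequality, their divergence is at least $\frac12$. The chain rule gives $N\ge\frac83(9/4)^{2^m}$. □

With 19 causes, this bound exceeds $10^{90}$.

The doubly exponential order cannot be increased in this setting. Suppose that $\theta^*$ is identifiable from any family of patterns with at most three causes. By Proposition 1, $\sum_S(P_\theta(S)-P_{\theta^*}(S))^2\ge2^{-2^{O(n)}}$ on each box $\theta_i\le\frac14$ or $\theta_i\ge\frac34$. Thus $2^{2^{O(n)}}$ samples per pattern suffice to exclude all these alternatives.

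### 5.3 Number of iterations

The EM algorithm replaces $\theta_k$ by the average $\theta_k^+$ of $\Pr(H_k=1\mid e,S,\theta)$ over the $N_k$ samples in which cause $k$ is present (Jurgelenaite and Heskes 2008, Eq. 13). In our example, $N_k\in\{8,12\}$. Differentiating the log-likelihood gives

$$\theta_k^+-\theta_k=-\frac{\theta_k(1-\theta_k)}{N_k}\,\partial_kG(\theta).\tag{5}$$

The log-likelihood increases by at least the increase of the EM functional $Q$. Therefore

$$G(\theta)-G(\theta^+)\ge\sum_kN_k\,\mathrm{KL}(\theta_k^+\,\|\,\theta_k)\ge16\|\theta^+-\theta\|_2^2.\tag{6}$$

Each cause belongs to a two-cause pattern with both outcomes, so the iteration preserves $(0,1)^n$. Let $\Delta_t$ be the value of $x_0-y_0$ at the iterate $\theta^{(t)}$. Note that $\|\theta^{(t)}-\theta^*\|_\infty\ge|\Delta_t|/2$.

**Theorem 5** *There is an absolute constant $\rho\in(0,\frac1{16}]$ such that EM on $\mathbf D(T_m)$ has the following properties, for every $m\ge1$ and every $\theta^{(0)}\in(0,1)^n$ with $\Delta_0\ne0$.*

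(a) *If $\|\theta^{(0)}-\theta^*\|_2\le\rho$, then $|\Delta_t|\ge|\Delta_0|/2$ for all $t\le\rho\,(4|\Delta_0|)^{-2^m}$. In particular, this holds for all $t\le\rho\,2^{2^m}$.*

(b) *Wherever the iteration starts, $\|\theta^{(t)}-\theta^*\|_\infty\ge\frac\rho{32}\,t^{-1/2^m}$ for all sufficiently large $t$.*

*Proof* All constants in this proof are independent of $m$.

*Step 1: the difference changes multiplicatively.* The causes $x_0$ and $y_0$ occur in the same eight samples. For each of them, the difference of the two posteriors is

$$(x_0-y_0)\,\frac{\Pr(e\mid H_{x_0}+H_{y_0}=1,S,\theta)}{\Pr(e\mid S,\theta)}.$$

Put $p=x_0y_0$ and $q=P_\theta(\{x_0,y_0,x_1\})$. Averaging gives $\Delta^+=\kappa\Delta$, where

$$\kappa=\frac18\left(\frac3{1-p}+\frac{2x_1}q+\frac{2(1-x_1)}{1-q}\right)\ge\frac58.\tag{7}$$

For every $x_1$, we have $\kappa=1$ at $(p,q)=(\frac14,\frac12)$. By (1) and (2), both $|p-\frac14|$ and $|q-\frac12|$ are at most $\sqrt G$. Hence, for some constant $C$,

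$$|\ln\kappa|\le C\sqrt{G(\theta)}\qquad\text{when }\|\theta-\theta^*\|_\infty\le\tfrac14.\tag{8}$$

*Step 2: $G$ is strongly convex when $\Delta$ is held fixed.* At $\theta^*$, the derivative of $P_\theta(S)$ with respect to each cause in $S$ is $\frac12$. Writing $v(S)=\sum_{k\in S}v_k$, we obtain

$$v^T\nabla^2G(\theta^*)v\ge4\sum_Sv(S)^2.$$

If $v_{x_0}=v_{y_0}$, the coordinates of $v$ are recovered from

$$\begin{gathered}v_{x_0}=\tfrac12v(\{x_0,y_0\}),\qquad v_{x_{i+1}}=v(\{x_i,y_i,x_{i+1}\})-v(\{x_i,y_i\}),\\ v_{y_i}=v(\{x_i,y_i\})-v_{x_i},\qquad v_a=v(\{x_m,a\})-v_{x_m},\qquad v_b=v(\{x_m,b\})-v_{x_m}.\end{gathered}$$

Each coordinate uses at most three sums $v(S)$, and each sum is used a bounded number of times. The quadratic form is therefore at least $2\mu\|v\|_2^2$ on these vectors, for a constant $\mu\in(0,1]$.

Each term of $G$ involves at most three coordinates, and each coordinate occurs in at most three terms. On the box of radius $\frac14$ around $\theta^*$, the Hessian thus has bounded operator norm and differs from $\nabla^2G(\theta^*)$ by $O(\|\theta-\theta^*\|_\infty)$. Consequently, on a box $U$ of constant radius $\rho_0\le\frac14$ around $\theta^*$, the function $G$ is $\mu$-strongly convex on each slice with fixed $\Delta$. After enlarging $C$, we also have $\sqrt{G(\theta)}\le C\|\theta-\theta^*\|_2$ on $U$.

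*Step 3: $G$ contracts to a very small value.* Let $\theta\in U$ have $|\Delta|\le\rho_0$. By Lemma 5, $\bar\theta(\Delta)$ lies in the same slice of $U$. Strong convexity gives

$$\|\nabla G(\theta)\|_2^2\ge2\mu\big(G(\theta)-G(\bar\theta(\Delta))\big).$$

On $U$ we have $\theta_k(1-\theta_k)/N_k\ge\frac1{64}$. By (5) and (6), one iteration decreases $G$ by at least $\|\nabla G(\theta)\|_2^2/256$. With $\alpha=\mu/256$, Lemma 5 yields

$$\sqrt{G(\theta^+)}\le(1-\alpha)\sqrt{G(\theta)}+(2|\Delta|)^{2^m}.\tag{9}$$

*Step 4: proof of (a).* Take $\rho\le\rho_0/4$, so that $2|\Delta_0|\le\rho_0$. We show by induction that $\theta^{(t)}\in U$ and $\frac12\le\Delta_t/\Delta_0\le2$ for $t\le\rho(4|\Delta_0|)^{-2^m}$. If this holds before time $t$, then (9) gives

$$\sum_{j<t}\sqrt{G(\theta^{(j)})}\le\frac{C\rho+t(4|\Delta_0|)^{2^m}}\alpha\le\frac{(C+1)\rho}\alpha.$$

By (6) and (8),

$$\|\theta^{(t)}-\theta^*\|_2\le\rho+\frac{(C+1)\rho}{4\alpha},\qquad\left|\ln\frac{\Delta_t}{\Delta_0}\right|\le\frac{C(C+1)\rho}\alpha.$$

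For a sufficiently small constant $\rho$, these bounds are at most $\rho_0$ and $\ln2$. This completes the induction.

*Step 5: proof of (b).* The sequence $G(\theta^{(t)})$ is non-increasing. If its limit is positive, the iterates avoid a neighbourhood of $\theta^*$, and the claim holds. Otherwise they converge to $\theta^*$, the only zero of $G$ on the cube. They then stay within Euclidean distance $\rho$ of it from some time $t_0$ onwards. By (7), no $\Delta_t$ is zero.

For large $t$, there is a last time $j\in[t_0,t)$ with $|\Delta_j|>2|\Delta_t|$. By (7), $|\Delta_j|\le\frac85|\Delta_{j+1}|\le4|\Delta_t|$. Applying (a) from time $j$ gives

$$t\ge t-j>\rho\,(16|\Delta_t|)^{-2^m}.$$

Hence $|\Delta_t|\ge\frac\rho{16}t^{-1/2^m}$, which proves (b). □

## 6 Discussion

Among fixed non-constant interaction functions, the tractability of the noisy OR model extends only to its negation, unless P = NP. Apart from parity and its negation, every other such function can express arbitrary polynomial constraints. For $\tau_2$, even a unique ML estimate, exact data and a nearby starting point do not make EM fast. By (9), the likelihood in Example 1 quickly becomes almost optimal while the parameters remain wrong. A stopping rule based on the likelihood will not detect this.

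These lower bounds use specially chosen cause patterns. They do not address data in which the causes occur independently, and they are consistent with the good classification performance reported by Jurgelenaite and Heskes (2008).

Two cases remain open. We do not know whether likelihood maximization for parity is ∃ℝ-hard. We have also not classified functions that vary with $n$ and whose curved windows all lie close to $n$, such as $\tau_{n-1}$.

## Appendix

**Proposition 4** *For parity and its negation, $\mathrm{ML}(\gamma)$ is NP-hard.*

*Proof* It suffices to treat parity. We reduce from MAX-CUT on a graph with $m\ge1$ edges. Introduce causes $u,u'$ for each vertex $u$, and one further cause $\nu$. The data set contains:

- one positive sample $\{u,v,\nu\}$ for each edge $uv$;
- $15m$ negative samples $\{u,u'\}$ for each vertex $u$;
- $m$ positive and $2m$ negative samples $\{\nu\}$.

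With $x_i=1-2\theta_i$, the likelihood is

$$\theta_\nu^m(1-\theta_\nu)^{2m}\prod_{uv}\frac{1-x_ux_vx_\nu}2\prod_u\left(\frac{1+x_ux_{u'}}2\right)^{15m}.$$

The value $2^{-4m}$ is attainable. A maximizer therefore has $\frac1{16}\le\theta_\nu\le\frac34$, so $|x_\nu|\le\frac78$. The logarithm of each edge factor then has derivative at most 7 in absolute value with respect to $x_u$.

Suppose that $|x_u|<1$ at a maximizer. Move both $x_u$ and $x_{u'}$ to the sign of $x_u$, choosing either sign if $x_u=0$. The logarithm of the vertex factor gains at least $15m(1-|x_u|)/2$, while the edge factors lose at most $7m(1-|x_u|)$. This is a contradiction, so every maximizer has $x_u=x_{u'}\in\{-1,1\}$.

If these signs cut $c$ edges, the likelihood is $\theta_\nu^{2m-c}(1-\theta_\nu)^{2m+c}$. Its maximum is

$$\left(\frac{2m-c}{4m}\right)^{2m-c}\left(\frac{2m+c}{4m}\right)^{2m+c}.$$

This rational number has polynomial length and is strictly increasing in $c\in[0,m]$. Comparing the maximum likelihood with it decides whether a cut of size at least $c$ exists. □
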